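\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\PT}{\mathcal{P}_T}

\title{A Short Proof of Local Quadratic Convergence\\ for Geometry Reconstruction from Euclidean Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

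\begin{document}
\maketitle

\begin{abstract}
Ghosh, Tasissa and K\"ummerle showed that the iteratively reweighted least squares method MatrixIRLS converges locally, at a quadratic rate, to the Gram matrix of a $\nu$-incoherent configuration of $n$ points in $\R^r$, once about $\nu rn\log n$ random distances are known. We give a proof of this theorem in about two pages. It consists of one application of the matrix Chernoff inequality and elementary linear algebra, and it uses no restricted isometry property. It gives a larger convergence radius, and neither the radius nor the rate involves the condition number. The formula for the rate constant printed in the original statement has to be corrected: we show that it is false, and that the rank dependence of our replacement is sharp as a bound on one step of the method.
\end{abstract}

\section{Introduction}

Locating the sensors of a network and finding the conformation of a molecule both require placing points in space when only some of their mutual distances have been measured. This is the Euclidean Distance Geometry (EDG) problem.

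\begin{problem}\label{prob}
Let $p_1,\dots,p_n\in\R^r$ be unknown points, and let $\II=\{(i,j):1\le i<j\le n\}$ be the set of all $L=n(n-1)/2$ pairs. From the values $\|p_i-p_j\|^2$ on a set $\Omega\subset\II$ of $m$ pairs, determine the points up to a rigid motion.
\end{problem}

After a translation, the Gram matrix $X^0=(\langle p_i,p_j\rangle)_{i,j}$ satisfies $X^0\one=0$, where $\one$ is the all-ones vector. Its rank is at most $r$, and the data are linear in it. This leads to a rank minimization problem over the space $S_n$ of real symmetric matrices:
\begin{equation}\label{eq:rank}
\min_{X\in S_n}\ \rank X\quad\text{subject to}\quad X\one=0,\quad X_{ii}+X_{jj}-2X_{ij}=\|p_i-p_j\|^2\ \text{ for }(i,j)\in\Omega .
\end{equation}

Ghosh, Tasissa and K\"ummerle \cite{GTK} apply the method MatrixIRLS of \cite{KMV} to \eqref{eq:rank}. Their main result \cite[Theorem 4.3]{GTK} is local quadratic convergence from $m\ge C\nu rn\log n$ random distances. Since the measurements are not orthogonal, their proof first extends a dual basis to all of $S_n$ and builds a sampling operator that is not self-adjoint. Two matrix Bernstein computations bound its norm and give a restricted isometry property (RIP) on the tangent space at $X^0$. The RIP is moved to nearby tangent spaces and turned into a null space inequality. Wedin's theorem and a nuclear norm estimate for the weight operator then complete the argument. Three lemmas of \cite{KMV} are imported along the way.

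\subsection{Our Contribution}

We replace this chain by two short arguments.

\begin{enumerate}
\item \emph{Work with the missing distances.} The error of an iterate is determined by its unobserved squared distances, which are ordinary matrix entries. In these orthonormal coordinates, the null space inequality says that deleting $m$ random coordinates lowers the norm of an explicit contraction. One Chernoff bound proves this (Lemma~\ref{lem:nsp}). No sampling operator, variance computation or RIP is needed.
\item \emph{Factor the weight.} Up to scale, the weight operator is $Z\mapsto BZB$ for a matrix $B$ with $\|BX^0\|\le2\delta$, where $\delta$ is the current error. The identity $BX^0B=(BX^0)(X^0)^\dagger(X^0B)$, with $\dagger$ the pseudoinverse, shows that $BX^0B$ is of order $\delta^2$. This one estimate gives both the quadratic rate and the decrease of the smoothing parameter (Lemma~\ref{lem:step}).
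\end{enumerate}

The result is Theorem~\ref{thm:main}, and Appendices~\ref{app:nsp} and~\ref{app:conv} contain its entire proof. It yields every assertion of \cite[Theorem 4.3]{GTK}, under weaker hypotheses, with one necessary correction. The formula for the rate constant printed there is false, and we prove a valid one. Section~\ref{sec:constant} and Appendix~\ref{app:examples} justify this correction and are not part of the proof.

\section{Related Work}

The passage from squared distances to a Gram matrix by double centering is the basis of classical multidimensional scaling; see \cite{Gower}. For random samples, Montanari and Oh \cite{MO} apply matrix completion to the distance matrix itself. Tasissa and Lai \cite{TL} work with the Gram matrix. They introduced the dual basis approach and the coherence used below, and proved recovery by a convex program from $O(\nu rn\log^2n)$ distances. The explicit form of the dual basis is due to Lichtenberg and Tasissa \cite{LT}. Guarantees for first-order non-convex methods are given by Smith, Cai and Tasissa \cite{SCT1,SCT2} and by Li and Sun \cite{LS}.

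The local analysis of iteratively reweighted least squares (IRLS) combines a null space property with the optimality condition of the least squares step. This pattern goes back to Daubechies, DeVore, Fornasier and G\"unt\"urk \cite{DDFG}, and was developed for matrices in \cite{FRW,KS}. The closest work besides \cite{GTK} is that of K\"ummerle and Mayrink Verdun \cite{KMV} on matrix completion. We keep their outline, including the lower bound on the smoothing parameter that sustains the induction. K\"ummerle, Masak and St\"oger \cite{KMS} recently proved linear rates for IRLS with the nuclear norm objective. We know of no proof of the EDG theorem other than the original one.

Null space inequalities relative to a tangent space are standard in matrix completion \cite{CR,Recht}. Our use of the Chernoff bound is modelled on Tropp's row sampling lemma \cite[Lemma 3.4]{Tropp}. What we add is the contraction to which it is applied, together with the factorization above.

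\section{MatrixIRLS for Euclidean Distance Geometry}

We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Throughout, $n\ge2$ and $r\ge1$. The following definitions are those of \cite{GTK}.

\begin{definition}[Weight operator \cite{KMV}]
Let $X=\sum_i\lambda_iu_iu_i^\top\in S_n$, where $U=[u_1,\dots,u_n]$ is orthogonal and $|\lambda_i|=\sigma_i(X)$. For $\epsilon>0$, define $W_{X,\epsilon}:S_n\to S_n$ by
\[
\big(U^\top W_{X,\epsilon}(Z)\,U\big)_{ij}=\frac{(U^\top ZU)_{ij}}{\max(|\lambda_i|,\epsilon)\max(|\lambda_j|,\epsilon)} .
\]
Equivalently,
\begin{equation}\label{eq:B}
\epsilon^2\,W_{X,\epsilon}(Z)=BZB,\qquad B=\sum_{i=1}^n\frac{\epsilon}{\max(|\lambda_i|,\epsilon)}\,u_iu_i^\top .
\end{equation}
\end{definition}

\begin{definition}[Measurement operator]
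For $\alpha=(i,j)\in\II$ let $w_\alpha=(e_i-e_j)(e_i-e_j)^\top$. The operator $\cA:S_n\to\R^{m+n}$ is
\[
\cA(X)=\big((\langle X,w_\alpha\rangle)_{\alpha\in\Omega},\ X\one\big).
\]
We call $X$ \emph{feasible} if $\cA(X)=\cA(X^0)$.
\end{definition}

\begin{algorithm}[H]
\caption{MatrixIRLS for EDG \cite{GTK}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\Omega$, data $y=\cA(X^0)$, rank $r$. Set $\epsilon_0=\infty$ and $W_0=\Id$.
\FOR{$k=1,2,\dots$}
\STATE $X^{(k)}=\argmin\{\langle X,W_{k-1}(X)\rangle:X\in S_n,\ \cA(X)=y\}$
\STATE $\epsilon_k=\min\big(\epsilon_{k-1},\sigma_{r+1}(X^{(k)})\big)$
\STATE $W_k=W_{X^{(k)},\epsilon_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\epsilon_k=0$, the algorithm stops, and we continue the sequence as a constant one.

\section{Theoretical Analysis}

We state the convergence theorem in Section~\ref{sec:conv} and its two ingredients in Section~\ref{sec:lemmas}. Section~\ref{sec:constant} compares the rate constant with that of \cite{GTK}.

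\subsection{Local Convergence Analysis of Algorithm~\ref{alg}}\label{sec:conv}

Let $X^0\in S_n$ have rank $r$. As in \cite[Theorem 4.3]{GTK}, it need not be centered or positive semidefinite. Let $Q$ be the orthogonal projection onto $\ker X^0$. Then $\PT(Z)=Z-QZQ$ is the orthogonal projection onto the tangent space of the symmetric rank-$r$ matrices at $X^0$. Put $J=I-\frac1n\one\one^\top$ and $a_i=Je_i$. The basis of $\{Z\in S_n:Z\one=0\}$ dual to $(w_\alpha)$ is
\[
v_{(i,j)}=-\tfrac12(a_ia_j^\top+a_ja_i^\top).
\]
Indeed, $\langle v_{(i,j)},dd^\top\rangle=-d_id_j$ whenever $d\perp\one$.

\begin{definition}[Coherence \cite{TL,GTK}]\label{def:coh}
The matrix $X^0$ is \emph{$\nu$-incoherent}, where $\nu\ge1$, if for all $\alpha\in\II$,
\[
\sum_{\beta\in\II}\langle\PT w_\alpha,w_\beta\rangle^2\le\frac{2\nu r}{n}
\qquad\text{and}\qquad
\sum_{\beta\in\II}\langle\PT v_\alpha,w_\beta\rangle^2\le\frac{4\nu r}{n}.
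\]
\end{definition}

The usual normalization $\nu\ge1$ is also used in \cite[proof of Theorem 4.5]{GTK}. Our proof needs only the second inequality.

\begin{theorem}[Local quadratic convergence]\label{thm:main}
Let $X^0\in S_n$ be $\nu$-incoherent of rank $r$, and let $\Omega$ be a uniformly random $m$-element subset of $\II$ with $m\ge96\,\nu rn\log n$. Put
\[
\rho=\frac{(m/L)^{3/2}}{512\sqrt{r(n-r)}}\,\sigma_r(X^0),
\qquad
\mu=\frac{64\sqrt r\,L}{m\,\sigma_r(X^0)} .
\]
With probability at least $1-n^{-2}$, the following holds. If an iterate of Algorithm~\ref{alg} satisfies $\epsilon_k=\sigma_{r+1}(X^{(k)})$ and $\|X^{(k)}-X^0\|\le\rho$, then for every $\ell\ge k$,
\[
\|X^{(\ell+1)}-X^0\|\le\|X^{(\ell+1)}-X^0\|_F\le\mu\,\|X^{(\ell)}-X^0\|^2\le\tfrac14\|X^{(\ell)}-X^0\| .
\]
In particular, $X^{(\ell)}\to X^0$.
\end{theorem}

For comparison, \cite[Theorem 4.3]{GTK} assumes $m\ge4900\,\nu rn\log n$, and its proof states the probability $1-2n^{-2}$. With $\kappa=\sigma_1(X^0)/\sigma_r(X^0)$, its radius is
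\[
\frac{m^{3/2}\,\sigma_r(X^0)}{10^5\,\kappa L^2(\log n)^{3/2}\sqrt{n-r}} .
\]
Our $\rho$ exceeds this by a factor of more than $195\,\kappa\sqrt{L/r}\,(\log n)^{3/2}$.

\subsection{Null Space Inequality and One-Step Estimate}\label{sec:lemmas}

Randomness enters only through the first lemma, which is proved in Appendix~\ref{app:nsp}.

\begin{lemma}[Null space inequality]\label{lem:nsp}
Let $X^0$ and $\Omega$ be as in Theorem~\ref{thm:main}, and let $\gamma=\frac12\sqrt{m/L}$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:nsp}
\|QZQ\|_F\ge\gamma\|Z\|_F\qquad\text{for all }Z\in\ker\cA .
\end{equation}
\end{lemma}

The second lemma holds for any linear measurement operator. It is proved in Appendix~\ref{app:conv}, together with the theorem.

\begin{lemma}[One step]\label{lem:step}
Let $X^0\in S_n$ have rank $r<n$, and suppose that \eqref{eq:nsp} holds for some $\gamma\in(0,1]$. Put
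\[
\sigma=\sigma_r(X^0),\qquad \rho=\frac{\gamma^3\sigma}{64\sqrt{r(n-r)}},\qquad \mu=\frac{16\sqrt r}{\gamma^2\sigma}.
\]
Let $X$ be feasible with $\delta:=\|X-X^0\|\le\rho$, and let $\epsilon=\sigma_{r+1}(X)$. Let $X^+$ minimize $\langle\,\cdot\,,W_{X,\epsilon}(\cdot)\rangle$ over the feasible matrices, with $X^+=X$ if $\epsilon=0$. Then
\[
\|X^+-X^0\|_F\le\mu\delta^2\le\epsilon .
\]
\end{lemma}

\subsection{The Rate Constant}\label{sec:constant}

Two different rate constants appear in \cite{GTK}. With $\widetilde C=21\sqrt5$, they are
\[
\mu_0=\frac{m}{4\widetilde C^2(1+6\kappa)L\log n}\cdot\frac1{\sigma_r(X^0)},
\qquad
\mu_1=\frac{4\widetilde C^2(1+6\kappa)L\log n}{m}\cdot\frac1{\sigma_r(X^0)} .
\]
The theorem is printed with $\mu_0$, while the error recursion displayed in its proof has $\mu_1$. The first fraction was evidently inverted by mistake.

\begin{proposition}\label{prop:false}
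With the constant $\mu_0$, the statement of \cite[Theorem 4.3]{GTK} is false, whatever the values of its absolute constants.
\end{proposition}

Our constant satisfies $\mu\le\sqrt r\,\mu_1/(800\,\kappa\log n)$. Hence $\mu\le\mu_1$ whenever $r\le(800\,\kappa\log n)^2$. Under the sampling hypothesis of \cite{GTK}, this covers all admissible ranks for $n\le10^{14}$. For still larger ranks, no analysis of a single step can give $\mu_1$, because the factor $\sqrt r$ is necessary.

\begin{proposition}\label{prop:rank}
There are $c>0$ and a sequence of centered Gram matrices $X^0$ with $n\to\infty$, $r\sim\log^3n$, $\nu=O(r)$ and $\kappa=\sigma_r(X^0)=1$ such that the following holds for $m=L/2$, with probability tending to one. There are feasible $X\ne X^0$, arbitrarily close to $X^0$, for which the step of Lemma~\ref{lem:step} satisfies
\[
\|X^+-X^0\|\ge c\sqrt r\,\|X-X^0\|^2 .
\]
\end{proposition}

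In these examples $\mu_1=O(\log n)=o(\sqrt r)$. The explanation is that the derivation of $\mu_1$ in \cite[Appendix D]{GTK} drops two factors. The bound on the nuclear norm of $W_k(X^0)$ lacks a factor $r$. Also, the null space constant $\widetilde CL\sqrt{\log n/m}$ is squared to $\widetilde C^2L\log n/m$. With these factors restored, the original argument gives $rL\mu_1$, and $\mu$ is smaller than this for all values of the parameters.

\section{Conclusion}

Local quadratic convergence of MatrixIRLS for EDG follows from a one-sided concentration bound in the coordinates of the distance matrix and from a factorization of the weighted ground truth. The non-orthogonality of the measurements is handled by double centering alone, and the condition number plays no role.

\appendix
\section*{Supplementary Material}

\section{Limitations}

Like the original theorem, ours is local and does not show that the iterates enter the ball of radius $\rho$. We bypass the RIP of \cite[Theorem 4.5]{GTK} and do not reprove it. Proposition~\ref{prop:rank} concerns arbitrary feasible points near $X^0$, which is the setting of both proofs. We do not decide whether $\mu_1$ happens to be valid along the particular trajectory started from $W_0=\Id$ when $r>(800\,\kappa\log n)^2$.

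\section{Proof of the Null Space Inequality}\label{app:nsp}

We use the following special case of the matrix Chernoff inequality for sampling without replacement.

\begin{theorem}[{\cite[Theorem 2.2]{Tropp}}]\label{thm:chernoff}
Let $\cB_\alpha$, $\alpha\in\II$, be positive semidefinite operators on a Euclidean space of dimension $d$, with $\sum_\alpha\cB_\alpha=\Id$ and $\|\cB_\alpha\|\le b$. For a uniformly random $m$-element subset $\Omega\subset\II$,
\[
\mathbb P\Big\{\lambda_{\min}\Big(\sum_{\alpha\in\Omega}\cB_\alpha\Big)\le\frac m{2L}\Big\}\le d\,(2/e)^{m/(2Lb)}\le d\,e^{-m/(8Lb)} .
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:nsp}]
\emph{Step 1: distance coordinates.} The matrices $E_{(i,j)}=(e_ie_j^\top+e_je_i^\top)/\sqrt2$, $(i,j)\in\II$, are orthonormal. For $Z\in S_n$ with diagonal $z\in\R^n$, put
\[
\cH(Z)=Z-\tfrac12(z\one^\top+\one z^\top)=-\frac1{\sqrt2}\sum_{\beta\in\II}\langle Z,w_\beta\rangle E_\beta .
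\]
Since $J\one=0$, we have $JZJ=J\cH(Z)J$, and hence
\begin{equation}\label{eq:frame}
\|JZJ\|_F^2\le\|\cH(Z)\|_F^2=\frac12\sum_{\beta\in\II}\langle Z,w_\beta\rangle^2 .
\end{equation}

\emph{Step 2: a contraction that is small on each coordinate.} Let $M=JQJ$, and define $\cK:S_n\to S_n$ by
\[
\cK(Y)=Y-MYM .
\]
As $0\preceq M\preceq I$, the operator $\cK$ is self-adjoint and $0\preceq\cK\preceq\Id$. From $JE_\alpha J=-\sqrt2\,v_\alpha$ we get
\[
\cK(E_\alpha)=(E_\alpha-JE_\alpha J)-\sqrt2\,J\,\PT(v_\alpha)\,J .
\]
The two terms are orthogonal, because $Y\mapsto JYJ$ is an orthogonal projection. The first has squared norm $1-2\|v_\alpha\|_F^2=1-(1-\frac1n)^2-\frac1{n^2}\le\frac2n$. The second has squared norm at most $4\nu r/n$, by \eqref{eq:frame} and Definition~\ref{def:coh}. Thus $\|\cK(E_\alpha)\|_F^2\le6\nu r/n$.

\emph{Step 3: deleting the observed coordinates.} Let $\Pi_\alpha$ be the orthogonal projection of $S_n$ onto the line through $E_\alpha$, and put
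\[
\cB_\alpha=\cK\Pi_\alpha\cK+\frac1L\Big(\Id-\sum_{\beta\in\II}\cK\Pi_\beta\cK\Big).
\]
The operator in parentheses lies between $0$ and $\Id$. So the $\cB_\alpha$ are positive semidefinite, sum to $\Id$, and have norm at most $6\nu r/n+1/L\le3\nu rn/L$. By Theorem~\ref{thm:chernoff}, $\sum_{\alpha\in\Omega}\cB_\alpha\succeq\frac m{2L}\Id$, except with probability at most $n^2e^{-m/(24\nu rn)}\le n^{-2}$. When this inequality holds, the projection $\Pi=\sum_{\alpha\notin\Omega}\Pi_\alpha$ satisfies
\[
\cK\Pi\cK\preceq\sum_{\alpha\notin\Omega}\cB_\alpha\preceq(1-2\gamma^2)\,\Id,
\qquad\text{so}\qquad
\|\cK\Pi\|\le\sqrt{1-2\gamma^2}\le1-\gamma^2 .
\]
Now let $Z\in\ker\cA$ and $Y=\cH(Z)$. Then $\Pi Y=Y$ and $Z=JZJ=JYJ$. Therefore
\begin{equation}\label{eq:nspY}
\|QZQ\|_F^2=\langle Y,MYM\rangle=\|Y\|_F^2-\langle Y,\cK\Pi Y\rangle\ge\gamma^2\|Y\|_F^2\ge\gamma^2\|Z\|_F^2 ,
\end{equation}
which is \eqref{eq:nsp}.
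\end{proof}

\section{Proof of Local Quadratic Convergence}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Note that $\delta\le\gamma\sigma/64$ and $\mu\rho=\gamma/(4\sqrt{n-r})\le\frac14$. By Weyl's inequality, $\epsilon\le\delta$ and $\sigma_r(X)\ge\sigma/2$. Write $X=\sum_i\lambda_iu_iu_i^\top$ with $|\lambda_i|=\sigma_i(X)$, and put
\[
R=\sum_{i>r}u_iu_i^\top,\qquad B=R+\sum_{i\le r}\frac{\epsilon}{|\lambda_i|}\,u_iu_i^\top .
\]
For $\epsilon>0$, this is the matrix $B$ of \eqref{eq:B}.

\emph{Step 1: the weighted ground truth.} Since $\|B\|\le1$ and $\|BX\|\le\epsilon$, we have $\|BX^0\|\le\epsilon+\delta\le2\delta$. Hence
\begin{equation}\label{eq:key}
\|BX^0B\|_F=\|(BX^0)(X^0)^\dagger(X^0B)\|_F\le4\delta^2\,\frac{\sqrt r}{\sigma}=\frac{\gamma^2}4\,\mu\delta^2 .
\end{equation}

\emph{Step 2: replacing $Q$ by $R$.} From $I-R=X\sum_{i\le r}\lambda_i^{-1}u_iu_i^\top$ and $QX=Q(X-X^0)$ we get $\|Q(I-R)\|\le2\delta/\sigma\le\gamma/4$. Writing $Z=RZR+(I-R)Z+RZ(I-R)$ then gives $\|QZQ\|_F\le\|RZR\|_F+\frac\gamma2\|Z\|_F$. By \eqref{eq:nsp},
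\begin{equation}\label{eq:R}
\|RZR\|_F\ge\frac\gamma2\|Z\|_F\qquad\text{for all }Z\in\ker\cA .
\end{equation}

\emph{Step 3: the smoothing parameter.} Apply \eqref{eq:R} to $X-X^0$, and use $R=RB=BR$, \eqref{eq:key} and $\gamma\mu\delta\le1$:
\[
\frac\gamma2\,\delta\le\|RXR\|_F+\|RBX^0BR\|_F\le\sqrt{n-r}\;\epsilon+\frac\gamma4\,\delta .
\]
Thus $\epsilon\ge\gamma\delta/(4\sqrt{n-r})=\mu\rho\delta\ge\mu\delta^2$. If $\epsilon=0$, this forces $X^+=X=X^0$, and we are done.

\emph{Step 4: the new error.} Let $\epsilon>0$ and $Z=X^+-X^0\in\ker\cA$. By minimality, $BX^+B$ is orthogonal to $\ker\cA$. In the basis $(u_i)$, the quantity $\langle Z,BZB\rangle$ is a sum of nonnegative terms, and those with both indices above $r$ add up to $\|RZR\|_F^2$. So \eqref{eq:R} and \eqref{eq:key} give
\[
\frac{\gamma^2}4\|Z\|_F^2\le\langle Z,BZB\rangle=-\langle Z,BX^0B\rangle\le\frac{\gamma^2}4\,\mu\delta^2\,\|Z\|_F .
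\]
Hence $\|Z\|_F\le\mu\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound $96\,rn\log n\le m\le L$ forces $r<n$. Work on the event of Lemma~\ref{lem:nsp}. For $\gamma=\frac12\sqrt{m/L}$, the constants $\rho$ and $\mu$ of Lemma~\ref{lem:step} are those of the theorem. Write $\delta_\ell=\|X^{(\ell)}-X^0\|$, and suppose that $\delta_\ell\le\rho$ and $\epsilon_\ell=\sigma_{r+1}(X^{(\ell)})$. By Weyl's inequality and Lemma~\ref{lem:step},
\[
\sigma_{r+1}(X^{(\ell+1)})\le\delta_{\ell+1}\le\|X^{(\ell+1)}-X^0\|_F\le\mu\delta_\ell^2\le\min(\epsilon_\ell,\delta_\ell/4).
\]
So $\delta_{\ell+1}\le\rho$ and $\epsilon_{\ell+1}=\sigma_{r+1}(X^{(\ell+1)})$. Induction from $\ell=k$ completes the proof.
\end{proof}

\section{Examples for the Rate Constant}\label{app:examples}

In both examples, the entries of $P=I-Q$ are at most $2r/n$ in absolute value. We first check that this gives $\nu=O(r)$. Each $w_\alpha$ and $v_\alpha$ has the form $\pm\frac12(xy^\top+yx^\top)$ with $\|x\|_1,\|y\|_1\le2$, so $\|Px\|_\infty,\|Py\|_\infty\le4r/n$. Moreover, $xy^\top-Qxy^\top Q=(Px)y^\top+(Qx)(Py)^\top$. Hence $Z=\PT w_\alpha$ or $Z=\PT v_\alpha$ has $\|Z\|_F=O(r/\sqrt n)$, and its diagonal has Euclidean norm $O(r/n)$. It follows that $\sum_\beta\langle Z,w_\beta\rangle^2=2\|\cH(Z)\|_F^2=O(r^2/n)$, as required.

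\subsection{Proof of Proposition~\ref{prop:false}}

Let $n\ge80$ be a multiple of $4$. Choose $q_1,q_2\in\{\pm n^{-1/2}\}^n$ so that each of the four sign patterns occurs in $n/4$ coordinates. Put
\[
X^0=\kappa\,q_1q_1^\top+q_2q_2^\top,\qquad\kappa=n/40,\qquad m=L-1 .
\]
Then $r=2$ and $\nu=O(1)$, so the sampling hypothesis holds for large $n$. With probability tending to $1/4$, the two indices of the missing pair $(i,j)$ have the same sign pattern. Assume this. The kernel of $\cA$ is spanned by
\[
H=-2v_{(i,j)}=\tfrac12(ff^\top-dd^\top),\qquad f=a_i+a_j,\quad d=e_i-e_j .
\]
Here $f\perp d$, $\|f\|^2\le\|d\|^2=2$, $\|H\|=1$, $X^0d=0$, and $|q_1^\top f|=|q_2^\top f|=2/\sqrt n$. Write $X^{(k)}=X^0-t_kH$. Then
\[
0<t_1=\langle X^0,H\rangle/\|H\|_F^2\le2(\kappa+1)/n\le1/10 .
\]

Consider $X=X^0-tH$ with $0<t\le1/10$. Weyl's inequality gives $\sigma_2(X)>t\ge\sigma_3(X)$. Since $Xd=td$, it follows that $\sigma_3(X)=t$. Let $B$ be given by \eqref{eq:B} with $\epsilon=t$, so that $Bd=d$. The least squares step produces $X^0-t_+H$, where
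\[
t_+=\frac{\langle H,BX^0B\rangle}{\langle H,BHB\rangle}=\frac{\frac12f^\top BX^0Bf}{1+\frac14(f^\top Bf)^2}.
\]
The denominator lies in $[1,2]$. The factorization in \eqref{eq:key} gives $\|BX^0B\|\le4t^2$, so $0\le t_+\le4t^2$.

For a lower bound, let $x$ be a unit eigenvector of $X$ for its second largest eigenvalue. Then $x\perp d$ and $x^\top XB=tx^\top$, so
\[
x^\top X^0Bf=t\,(x^\top f)\big(1+\tfrac12f^\top Bf\big).
\]
We have $x^\top f\ne0$. Otherwise $Hx=0$, so $x$ would be $\pm q_1$ or $\pm q_2$, and these are not orthogonal to $f$. The Cauchy--Schwarz inequality for $X^0\succeq0$ now gives
\[
0<t^2(x^\top f)^2\le(x^\top X^0x)(f^\top BX^0Bf)\le4t_+\,x^\top X^0x .
\]
Thus $t_+>0$. As $t\to0$, the vector $x$ tends to $q_2$ up to sign, and so $\liminf t_+/t^2\ge1/n$.

Consequently $t_k$ decreases to $0$, we have $\epsilon_k=\sigma_3(X^{(k)})=\|X^{(k)}-X^0\|=t_k>0$ for all $k$, and $\liminf t_{k+1}/t_k^2\ge1/n$. All hypotheses of \cite[Theorem 4.3]{GTK} hold for large $k$. But $\mu_0=O(1/(n\log n))$, so its conclusion fails for large $n$. \qed

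\subsection{Proof of Proposition~\ref{prop:rank}}

Let $r\to\infty$ through multiples of $4$, and put $b=2\lceil\exp(r^{1/3})\rceil$ and $n=r(b+1)$. Let $U\in\R^{n\times r}$ have its first $r$ rows equal to zero. Let its columns have disjoint supports of size $b$, entries $\pm b^{-1/2}$ on these supports, and sum zero. Take $X^0=UU^\top$. Below, $\approx$ denotes equality up to an entrywise error $O(n^{-1/4})$.

\emph{The sample.} For $i\ne j$, let $\xi_{ij}=\xi_{ji}$ be $1$ if the pair is unobserved and $0$ otherwise. Let $\Sigma\in S_r$ have zero diagonal and off-diagonal entries $2\xi_{ij}-1$. With probability tending to one, \eqref{eq:nspY} holds with $\gamma^2=1/8$, and in addition:
\begin{itemize}
\item $\|\Sigma\|=O(\sqrt r)$, and at least $r^2/4$ entries of $\Sigma$ equal $1$;
\item for all distinct $i,j\le r$, the averages of $\xi_{il}$ and of $\xi_{il}\xi_{jl}$ over $l$ in the support of any column of $U$ are within $n^{-1/3}$ of $1/2$ and $1/4$, respectively.
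\end{itemize}
Indeed, for independent fair bits $\xi_{ij}$ the norm bound fails with probability at most $4e^{-r}=o(n^{-2})$ by \cite[Corollary 4.4.8]{Ver}. The other listed properties fail with probability $o(n^{-2})$ by Hoeffding's inequality. Our model is obtained by conditioning on $|\Omega|=L/2$, an event of probability at least $1/(L+1)$.

\emph{The perturbation.} Let $F=(I+\Sigma/\|\Sigma\|)^{1/2}\in S_r$. Define $G\in\R^{n\times n}$ by $G_{il}=2\xi_{il}(FU^\top)_{il}$ for $i\le r<l$, with all other entries zero. By the second property, the first $r$ rows of $GU$ are $\approx F$, and the nonzero block of $GG^\top$ is $\approx F^2+I$. Put
\[
H=J(G+G^\top)J .
\]
This is a combination of the $v_\alpha$ with $\alpha\notin\Omega$, so $H\in\ker\cA$. Also $\|H\|\le2\|G\|\le4$ for large $r$, and the first $r$ rows of $HU=JGU$ are $\approx F$.

\emph{The step.} Fix $r$ and $\Omega$, and apply Lemma~\ref{lem:step} to $X=X^0+tH$ as $t\downarrow0$. In the notation of its proof, $R\to Q$, $B\to Q$ and $\|BU\|=\|BX^0\|\le8t$. Along a subsequence, therefore, the limits
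\[
Z=\lim\,(X^+-X^0)/t^2\in\ker\cA,\qquad V=\lim\,BU/t
\]
exist, and $\|Z\|_F\le16\mu=O(\sqrt r)$. We have $RBU=RU=(RX)(RBU)-tRHU$, where the first term on the right is $O(t^2)$. Hence $QV=-QHU$. Dividing $BX^+B\perp\ker\cA$ by $t^2$ gives
\[
QZQ+VV^\top\perp\ker\cA .
\]
Test this against $v_{(i,j)}$ for an unobserved pair with $i,j\le r$. Since $Qa_i=a_i$, $Qa_j=a_j$ and $Z\one=H\one=0$, we obtain
\[
Z_{ij}=-(HUU^\top H)_{ij}\approx-(F^2)_{ij}=-1/\|\Sigma\| .
\]
Next, $Y=\cH(Z)$ has zero diagonal, and $\|Y\|_F=O(\sqrt r)$ by \eqref{eq:nspY}. Thus $|Z_{ii}|=|a_i^\top Ya_i|\le3\|Y\|/\sqrt n\approx0$. For an observed pair it follows that $Z_{ij}=\frac12(Z_{ii}+Z_{jj})\approx0$. Altogether,
\[
\|Z\|\ge\frac1r\Big|\sum_{i,j\le r}Z_{ij}\Big|\ge\frac{r}{4\|\Sigma\|}-o(1)\ge c'\sqrt r
\]
for an absolute constant $c'>0$. Since $\|X-X^0\|\le4t$, the proposition follows. \qed

\end{document}
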